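\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{times}

\DeclareMathOperator*{\Exp}{\mathbf{E}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\tr}{tr}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{No Free Matrix Lunch: \\ The Minimax Regret of Learning with Matrix Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that learning with matrix experts, and more generally online PCA, has
a strictly larger minimax regret than its diagonal special case, for every
dimension $d$ and every rank $1 \le k < d$. When $k$ is proportional to $d$, the
gap is a constant factor. In that regime we find the exact minimax constant for a
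scale-free random horizon, with an explicit optimal algorithm and adversary, and
we confine the constant for a known horizon to a narrow interval. For $k=1$ we
determine the second-order term as $d \to \infty$ and show that the two games
separate in the next term. The adversary uses repulsion of eigenvalues in place
of random walks.
\end{abstract}

\section{Introduction}

Let $Z_1, Z_2, \dots, Z_d$ be independent symmetric random walks of length $n$.
Half of their expected maximum is a lower bound on the regret of learning with
$d$ experts. \citet{OP} gave a non-asymptotic estimate of it that has the optimal
leading term $\frac12\sqrt{2n\ln d}$.

In the matrix version of the problem, the losses are $d \times d$ matrices with
eigenvalues in $[0,1]$, and the algorithm competes with the best $k$-dimensional
subspace. The case $k=1$ is the matrix experts problem \citep{TRW,AK}, and the
general case is online PCA with dense losses \citep{WK,NKW}. Exponential weights
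has the same guarantee for matrices as for vectors, and random walks placed on
the diagonal match it up to a constant factor. \citet{Warmuth} called this the
\emph{free matrix lunch} and asked when it occurs. We show that for the minimax
regret of this game it never does, and we measure the price.

Let $\Regret^\mat_{k,d}(n)$ be the minimax regret over $n$ rounds, and let
$\Regret^\diag_{k,d}(n)$ be the minimax regret when the losses are diagonal. By
symmetry we may assume $\eps = k/d \le 1/2$. Put
$$
\mu^\mat_{k,d} = \limsup_{n \to \infty} \frac{2\Regret^\mat_{k,d}(n)}{k \sqrt n} \; , \qquad
\mu^\diag_{k,d} = \limsup_{n \to \infty} \frac{2\Regret^\diag_{k,d}(n)}{k \sqrt n} \; .
$$
Let $\xi \sim N(0,1)$ have density $\phi$ and distribution function $\Phi$. Our
results involve three functions of $\eps$. The main one is $\kappa(\eps)$, the
unique solution $a \ge 1$ of
\begin{equation}
\label{eq:kappa}
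D(a) = \frac1\eps \; , \qquad \text{where} \quad
D(a) = 2 + (a+b) \frac{\Phi(b)}{\phi(b)} \quad \text{and} \quad b = a - \frac2a \; .
\end{equation}
The other two are
$$
c(\eps) = \frac{\phi(\Phi^{-1}(\eps))}{\eps} \; , \qquad
\bar\kappa(\eps) = \min_\lambda \left\{ \lambda + \left( \frac{\Exp (\xi-\lambda)_+^3}{\eps} \right)^{1/3} \right\} \; .
$$
We prove the following.
\begin{itemize}
\item For all $1 \le k < d$, $\mu^\mat_{k,d} > \mu^\diag_{k,d}$
(Theorem~\ref{thm:strict}).
\item For fixed $\eps$ and $d \to \infty$, we have
$\mu^\diag_{k,d} \le c(\eps) < \kappa(\eps)$ and
$\kappa(\eps) - o(1) \le \mu^\mat_{k,d} \le \bar\kappa(\eps)$
(Theorem~\ref{thm:known}).
\item One adversary forces the constant $\kappa(\eps) - o(1)$ at all large
horizons at once, and no adversary can force more in this way. In fact
$\kappa(\eps)$ is the exact minimax constant for a scale-free random horizon
(Theorem~\ref{thm:scale-free}).
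\item For $k=1$, $(\mu^\mat_{1,d})^2 = 2\ln d - \ln\ln d + O(1)$, and
$(\mu^\mat_{1,d})^2 - (\mu^\diag_{1,d})^2 \ge 0.54$ for large $d$
(Theorem~\ref{thm:experts}).
\end{itemize}
We do not find the exact constant for a known horizon. The following rounded
values show the size of the remaining gap. The last column is the usual bound for
exponential weights.
\begin{center}
\begin{tabular}{c|cccc}
$\eps$ & $c(\eps)$ & $\kappa(\eps)$ & $\bar\kappa(\eps)$ & $\sqrt{2\ln(1/\eps)}$ \\ \hline
$1/2$ & 0.80 & 1.00 & 1.01 & 1.18 \\
$1/4$ & 1.27 & 1.45 & 1.46 & 1.67 \\
$1/10$ & 1.75 & 1.90 & 1.93 & 2.15 \\
$1/100$ & 2.67 & 2.78 & 2.80 & 3.03
\end{tabular}
\end{center}

For $d=2$ the matrix game is linear optimization on a Euclidean ball, so the
separation follows by comparing \citet{ABRT} with \citet{Cover}. Direct sums of
this example give the first row of the table. We know of no earlier separation
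for $k=1$ and $d \ge 3$. Our adversary applies the orthogonal move of
\citet{ABRT} to pairs of eigenvalues chosen by rank, much as the comb adversary
of \citet{GPS} groups experts by rank. Our algorithms are potential-based; see
\citet{KKW} for the vector case and \citet{GLWZ} for non-exponential matrix
potentials. The function $c$ is the bound of \citet{LR} for dependent Gaussians,
and the cubic in $\bar\kappa$ comes from the Eaton--Pinelis inequality
\citep{Pinelis}.

Section~\ref{sec:gaussian} proves the inequality behind the upper bound $\kappa$,
and Section~\ref{sec:walks} constructs matrix walks that attain it.
Section~\ref{sec:learning} applies both to learning. The algorithms are in
Appendix~\ref{sec:upper}.

Matrices are real symmetric or complex Hermitian; the proofs are the same. We
write $\ip AB = \tr(AB)$, $\|A\|$ for the operator norm, and $\sigma_m(A)$ for the
sum of the $m$ largest eigenvalues. Recall that
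$$
\sigma_k(A) = \max_{W \in \W} \ip WA \; , \qquad \text{where} \quad
\W = \{ W : 0 \preceq W \preceq I, \ \tr W = k \} \; .
$$
The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ depend only on
a positive lower bound for $\eps$, except in statements about $k=1$ and
$d \to \infty$, where they do not depend on $d$.

\section{Largest Eigenvalues of Gaussian Matrices}
\label{sec:gaussian}

The Gaussian Mills ratio at $-x$ is
$R(x) = \Phi(x)/\phi(x) = \int_0^\infty e^{xs - s^2/2}\,ds$. All derivatives of
$R$ are positive, $R(x) \le 1/|x|$ for $x<0$, and
\begin{equation}
\label{eq:mills}
R' = 1 + xR \; , \qquad R'' = R + xR' \; , \qquad R''' = 2R' + xR'' \; .
\end{equation}
The ratio $R'''(x)/R(x) = \Exp[(x+\xi)^3 \mid x+\xi>0]$ increases with $x$, and so
\begin{equation}
\label{eq:third}
R'''(x) \le C (1+x_+)^3 R(x) \; .
\end{equation}
Note that $D(1)=2$ and $D' \ge 2R(-1) > 1$ on $[1,\infty)$. In particular
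$\kappa$ is well defined.

We need a standard estimate for trace functions; a version of it appears in
\citet{JN}.

\begin{lemma}[Second Derivative of a Trace]
\label{lem:trace}
Let $u$ be twice differentiable, with $u''$ nonnegative, convex and
$\Lambda$-Lipschitz. For all matrices $Y,H$,
\begin{gather}
0 \le \frac{d^2}{ds^2} \tr u(Y+sH) \le \tr\left( H^2 u''(Y+sH) \right) \; , \label{eq:hessian} \\
\tr u(Y+H) \le \tr u(Y) + \ip{u'(Y)}{H} + \frac{\|H\|^2}{2} \tr u''(Y) + \frac{\Lambda d \|H\|^3}{6} \; . \label{eq:taylor}
\end{gather}
If $Y$ and $H$ are diagonal, convexity of $u''$ is not needed.
\end{lemma}
\begin{proof}
Work in an eigenbasis of $Y+sH$, with eigenvalues $y_i$. By the Daleckii--Krein
formula \citep[Theorem V.3.3]{Bhatia}, the second derivative is
$\sum_{i,j} r_{ij}|H_{ij}|^2$, where $r_{ij}$ is the average of $u''$ between $y_i$
and $y_j$. Convexity gives $r_{ij} \le \frac12(u''(y_i)+u''(y_j))$, which proves
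\eqref{eq:hessian}. In the diagonal case only terms with $i=j$ occur. By Weyl's
inequality, the right side of \eqref{eq:hessian} is at most
$\|H\|^2(\tr u''(Y) + s\Lambda d\|H\|)$ for $s \ge 0$. Integrating against $1-s$
over $[0,1]$ gives \eqref{eq:taylor}.
\end{proof}

The next lemma supplies a test function for the Stein operator
$p \mapsto xp - p'$. It is the Mills ratio up to the point $b$ and a parabola
afterwards.

\begin{lemma}[Extremal Test Function]
\label{lem:test}
Let $a = \kappa(\eps)$ and $b = a - 2/a$. Let $q = R$ on $(-\infty,b]$, and let
$$
q(b+s) = R(b) + R'(b)s + \tfrac12 R''(b)s^2 \qquad \text{for $s \ge 0$} \; .
$$
Put $h(x) = xq(x) - q'(x) + 1$ and $\nu = h'(a)$. Then $\nu \ge 2$. For any
$\delta \in [0,1]$, the function $p = (q-\delta)/(\nu-\delta)$ has a positive,
convex, Lipschitz derivative, and every $d \times d$ matrix $Y$ satisfies
\begin{equation}
\label{eq:test}
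\tr\left( Yp(Y) - p'(Y) \right) \ge \sigma_k(Y) - k\left( \kappa(\eps) + 2\delta \right) \; .
\end{equation}
Moreover, $\kappa(\eps) > c(\eps)$.
\end{lemma}
\begin{proof}
By \eqref{eq:mills}, $h = 0$ on $(-\infty,b]$ and
$$
h(b+s) = s^2 \left( R'(b) + \tfrac12(b+s)R''(b) \right)
= \tfrac12 R'''(b)s^2 + \tfrac12 R''(b)s^3 \qquad \text{for $s \ge 0$} \; .
$$
Thus $h$ is nonnegative and convex. For $s = 2/a$ we have $s(b+s)=2$, and so
$$
h(a) = s^2R'(b) + sR''(b) = sR(b) + 2R'(b) = 2 + (a+b)R(b) = \frac1\eps \; .
$$
Since $h(b+s)$ is a positive combination of $s^2$ and $s^3$, we get
$\nu \ge 2h(a)/(a-b) = a/\eps \ge 2$. The function $q'$ is positive and $q''$ is
positive, nondecreasing and bounded, which gives the properties of $p'$.

The tangent to $h$ at $a$ gives
$$
h(y) - \delta y \ge \frac1\eps - \delta a + (\nu-\delta)(y-a) \; .
$$
We also have $h(y) - \delta y \ge -\delta a$: for $y \le a$ because $h \ge 0$, and
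for $y \ge a$ by the last display. Apply the first bound to the $k$ largest
eigenvalues of $Y$ and the second to the others. Since $k/\eps = d$,
$$
(\nu-\delta) \tr\left( Yp(Y) - p'(Y) \right) = \tr\left( h(Y) - \delta Y \right) - d
\ge (\nu-\delta)(\sigma_k(Y) - ka) - \delta a d \; .
$$
As $\nu - \delta \ge \nu/2 \ge a/(2\eps)$, this proves \eqref{eq:test}.

Finally, Gaussian integration by parts gives $\Exp h(\xi) = 1$. Let
$z = \Phi^{-1}(1-\eps)$, so that $\Exp[\xi \mid \xi > z] = c(\eps)$. Then
$$
1 \ge \eps \Exp[h(\xi) \mid \xi > z] > \eps \Exp[1/\eps + \nu(\xi-a) \mid \xi > z]
= 1 + \eps\nu(c(\eps) - a) \; . \qedhere
$$
\end{proof}

As a first consequence we bound the eigenvalues of Gaussian matrices. For $k=1$
the usual bound is $\sqrt{2\ln d}$ \citep{Tropp}, whereas
$\kappa(1/d)^2 = 2\ln d - \ln\ln d + O(1)$.

\begin{theorem}[Upper Bound for Gaussian Matrices]
Let $X = \sum_i \xi_i A_i$ be a finite sum, where the $\xi_i$ are independent
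$N(0,1)$ variables and $\sum_i A_i^2 \preceq I$. Then
$\Exp \sigma_k(X) \le k\kappa(k/d)$.
\end{theorem}
\begin{proof}
Take $\delta=0$ in Lemma~\ref{lem:test}. Integration by parts and
\eqref{eq:hessian} with $u'=p$ give
$\Exp \tr Xp(X) \le \sum_i \Exp \tr A_i^2 p'(X) \le \Exp \tr p'(X)$. Now apply
\eqref{eq:test}.
\end{proof}

\section{Largest Eigenvalues of Matrix Walks}
\label{sec:walks}

We construct a walk $X_n = G_1 + \dots + G_n$ with $\|G_t\|=1$ whose spectrum does
not depend on the signs of its steps. Here is the picture behind it, which the
proofs do not rely on. The spectrum of $X_n/\sqrt n$ has an atom of mass $\eps$ at
$a$, an atom of mass $\eps$ at $b$, and a Gaussian density below $b$. The two
atoms repel each other, and the Gaussian part holds up the lower one.
Equation~\eqref{eq:kappa} says that this distribution has mean zero.

Fix an integer $1 \le w \le k$. Starting from the left, cut $\{1,\dots,d\}$ into
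one block of length $2k$ and then as many blocks of length $2w$ as fit. Let there
be $J$ blocks. Block $j$ has half-length $w_j$, right end $e_j = 2k + 2(j-1)w$ and
center $m_j = e_j - w_j$. Thus $w_1 = m_1 = k$ and $d - 2w < e_J \le d$.

Let $X_0=0$. Given $X_{t-1}$, take orthonormal eigenvectors $v_1,\dots,v_d$ in
decreasing order of eigenvalue. The next step exchanges the two halves of every
block:
\begin{equation}
\label{eq:step}
G_t = \pm \sum_{j=1}^J \ \sum_{m_j - w_j < i \le m_j} \left( v_i v_{i+w_j}^* + v_{i+w_j} v_i^* \right) \; .
\end{equation}
Clearly $\|G_t\|=1$ and $\tr G_t = 0$.

The walk is described by a \emph{profile}. Consider continuous functions $S$ on
$[0,d]$ that vanish at $0$ and $d$, are linear between consecutive points of
$0,m_1,\dots,m_J,d$, and have $S_j = S(m_j) > 0$. Let
$a_0,a_1,\dots,a_J$ be the successive slopes and let $g_j = a_{j-1}-a_j$. The
profile is the maximizer of
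$$
\sum_{j=1}^J 2w_j \ln S_j - \frac12 \int_0^d S'(x)^2\,dx \; .
$$
It exists because this expression tends to $-\infty$ when some $S_j$ tends to $0$
or $\infty$. Differentiating in $S_j$ gives
\begin{equation}
\label{eq:profile}
S_j g_j = 2w_j \qquad \text{for $1 \le j \le J$} \; .
\end{equation}
So $S$ is concave, $S(k) = ka_0$ and $a_1 = a_0 - 2/a_0$. Since
$S(2k) = k(a_0+a_1) \ge 0$, we have $a_0 \ge 1$.

We will use the bounds
\begin{equation}
\label{eq:rough}
\frac{\psi(x)}{4} \le S(x) \le \frac d2 \; , \qquad \text{where} \quad \psi(x) = \min\{x,d-x\} \; .
\end{equation}
For the upper one, $\int (S')^2 = \sum_j S_jg_j = e_J \le d$, and hence
$\max S \le \frac12\int|S'| \le d/2$. For the lower one, concavity of $\psi$ and
$e_J \ge d/2$ give
$$
2S(d/2) = \int_0^d S'\psi' = \sum_j g_j\psi(m_j)
\ge \frac{\sum_j 2w_j\psi(m_j)}{\max S} \ge \frac{\int_0^{e_J}\psi}{\max S} \ge \frac{d^2}{8\max S} \; .
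$$
Thus $\max S \ge d/4$, and the bound follows from concavity of $S$.

\begin{theorem}[Lower Bound for the Matrix Walk]
\label{thm:walk}
For every choice of signs in \eqref{eq:step} and every $n$,
$$
\sigma_k(X_n) \ge k a_0 \left( \sqrt n - \frac{d}{4w} \right) \; .
$$
\end{theorem}
\begin{proof}
Let $\lambda_1 \ge \dots \ge \lambda_d$ be the eigenvalues of $X_{t-1}$. The step
replaces each paired couple $\lambda_i,\lambda_{i+w_j}$ by
$$
\frac{\lambda_i+\lambda_{i+w_j}}{2} \pm \sqrt{h_i^2+1} \; , \qquad \text{where} \quad h_i = \frac{\lambda_i - \lambda_{i+w_j}}{2} \; .
$$
Fix $j$, and let $A = \frac12(\sigma_{m_j-w_j}(X_{t-1}) + \sigma_{m_j+w_j}(X_{t-1}))$ and
$B = \sigma_{m_j}(X_{t-1})$. The numbers $h_i$ in block $j$ sum to $B-A$. Add all
new eigenvalues from the earlier blocks and the larger one from each couple in
block $j$. By the triangle inequality in the plane,
\begin{equation}
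\label{eq:scheme}
\sigma_{m_j}(X_t) \ge A + \sum_i \sqrt{h_i^2+1} \ge A + \sqrt{(B-A)^2 + w_j^2} \; .
\end{equation}
The right side increases with $A$, and it increases with $B$ when $B \ge A$.

Suppose that $\sigma_m(X_{t-1}) \ge rS(m)$ for all $m$, where $r \ge 0$. By
\eqref{eq:profile}, $A \ge r(S_j - w_j^2/S_j)$ and $B \ge rS_j$. Lowering first $A$
and then $B$ in \eqref{eq:scheme}, we obtain
$$
\sigma_{m_j}(X_t) \ge S_j \left( r + \frac{1}{r + \sqrt{r^2 + S_j^2/w_j^2}} \right) \ge r'S_j \; ,
\qquad \text{where} \quad r' = r + \frac{1}{2r + d/(2w)} \; .
$$
The last step used \eqref{eq:rough}. The function $m \mapsto \sigma_m(X_t)$ is
concave and vanishes at $0$ and $d$. Therefore $\sigma_m(X_t) \ge r'S(m)$ for all
$m$. Since $(r' + \frac{d}{4w})^2 \ge (r+\frac{d}{4w})^2 + 1$, induction from $r=0$
proves the theorem.
\end{proof}

For $k=w=1$ and $d=2,3,4$, equation \eqref{eq:profile} gives $a_0^2 = 1, \frac43, 2$.
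The corresponding values of $(\mu^\diag_{1,d})^2$ are
$\frac2\pi, \frac{32}{9\pi}, \frac\pi2$ \citep{Cover,ABG,BEZ}. To estimate $a_0$ in
general, we use the Mills ratio to build an almost conserved quantity for
\eqref{eq:profile}.

\begin{theorem}[Slope of the Profile]
\label{thm:slope}
We have
$$
0 \le \kappa(\eps) - a_0 \le \frac{Cw}{\eps k} \; .
$$
If $k=w=1$ and $d \to \infty$, then $a_0/\phi(a_0) \sim 2e^\gamma d$, where $\gamma$
is Euler's constant.
\end{theorem}
\begin{proof}
Let $E_j = e_j + S(e_j)R(a_j)$. Then $E_1 = kD(a_0)$. Since $a_J<0$ and
$S(e_J) = |a_J|(d-e_J)$, we also have $d - 2w \le E_J \le d$.

For $j \ge 2$ we have $S(e_{j-1}) = S_j - wa_{j-1}$ and $S(e_j) = S_j + wa_j$. Hence,
by \eqref{eq:mills} and \eqref{eq:profile},
$$
E_j - E_{j-1} = S_j \left( \frac{g_j}{2}\left( R'(a_{j-1}) + R'(a_j) \right) - \int_{a_j}^{a_{j-1}} R'(x)\,dx \right) \; .
$$
The bracket is the error of the trapezoidal rule, so
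\begin{equation}
\label{eq:defect}
0 \le E_j - E_{j-1} \le \tfrac{1}{12} S_j g_j^3 R'''(a_{j-1}) \; .
\end{equation}
In particular every $E_j$ is at most $d$.

We bound the right side of \eqref{eq:defect}. Since $m_j \ge 3w$, concavity gives
$S_j \le \frac32 S(e_{j-1})$. As $E_{j-1} \le d$ and $d-m_j \ge w$,
$$
S_jR(a_{j-1}) \le \tfrac32(d - e_{j-1}) \le 3(d-m_j) \; .
$$
Concavity also gives $a_{j-1} \le S_j/m_j$. Together with \eqref{eq:profile} and
\eqref{eq:rough}, this shows that $g_j(1 + (a_{j-1})_+) \le 10w/\psi(m_j)$. By
\eqref{eq:third},
$$
E_j - E_{j-1} \le \frac{C(d-m_j)w^3}{\psi(m_j)^3} \le \frac{Cdw^3}{m_j^3} + \frac{Cw^3}{(d-m_j)^2} \; .
$$
The centers $m_2,\dots,m_J$ are spaced $2w$ apart. Summing over $j>i$ gives
\begin{equation}
\label{eq:conserved}
d - C\left( \frac{dw^2}{e_i^2} + w \right) \le E_i \le d \qquad \text{for $1 \le i \le J$} \; .
\end{equation}
For $i=1$, using $w \le k$, we get $0 \le 1/\eps - D(a_0) \le Cw/(\eps k)$. The
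first claim follows because $D'>1$.

Now let $k=w=1$, so that $m_j = 2j-1$ and $e_j=2j$. From $S(d)=0$ and
$S_j \le a_0m_j$ we get
$$
a_0 = \sum_j g_j\left( 1 - \frac{m_j}{d} \right) \ge \frac{2}{a_0} \sum_j \left( \frac{1}{m_j} - \frac1d \right) \; ,
$$
and so $a_0 \to \infty$. For each fixed $j$, induction in \eqref{eq:profile} gives
$S_j \sim m_ja_0$ and $g_j \sim 2/(m_ja_0)$. Therefore, for fixed $i$,
$$
E_i \sim \frac{2ia_0}{\phi(a_i)} \sim \frac{a_0}{\phi(a_0)} \cdot 2i \exp\left( -\sum_{j=1}^i \frac{2}{2j-1} \right) \; .
$$
The sum is $\ln(4i) + \gamma + o(1)$ as $i \to \infty$. The second claim follows from
\eqref{eq:conserved} by letting $d \to \infty$ and then $i \to \infty$.
\end{proof}

\section{Learning with Matrix Expert Advice}
\label{sec:learning}

In round $t$ the algorithm picks $W_t \in \W$, which represents a random
$k$-dimensional subspace. It then sees a loss matrix $0 \preceq L_t \preceq I$ and
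pays $\ip{W_t}{L_t}$. Its regret is
$$
\Regret(n) = \sum_{t=1}^n \ip{W_t}{L_t} - \min_{W \in \W} \sum_{t=1}^n \ip{W}{L_t} \; .
$$
Replacing $W_t,L_t$ by $I-W_t,I-L_t$ exchanges $k$ and $d-k$. With
$G_t = I - 2L_t$, the constraint on the losses is $\|G_t\| \le 1$, and
\begin{equation}
\label{eq:regret}
2\Regret(n) = \sigma_k(G_1+\dots+G_n) - \sum_{t=1}^n \ip{W_t}{G_t} \; .
\end{equation}
Let the adversary play \eqref{eq:step} with a sign that makes
$\ip{W_t}{G_t} \le 0$. By Theorems~\ref{thm:walk} and~\ref{thm:slope}, the resulting
sequence satisfies, for all $n$ simultaneously,
\begin{equation}
\label{eq:lower}
2\Regret(n) \ge ka_0\left( \sqrt n - \frac{d}{4w} \right)
\ge k\kappa(\eps)\sqrt n - O\left( w\sqrt n + \frac{kd}{w} \right) \; .
\end{equation}

We first show that $\kappa(\eps)$ is the best constant in such a bound. The
\emph{scale-free horizon} is the random variable $T \in \{1,\dots,N\}$ with
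$\Pr[T \ge n] = 1/\sqrt n$ for $1 \le n \le N$. All dyadic ranges of horizons
contribute about equally to $\ell = \Exp\sqrt T = \frac12\ln N + O(1)$. As in
\citet{LS}, the players know the law of $T$ but not its value.

\begin{theorem}[Scale-Free Horizon]
\label{thm:scale-free}
For all $N$ and all $1 \le k \le d/2$,
$$
\inf_{\text{algorithm}} \ \sup_{L_1,\dots,L_N} \Exp \Regret(T)
= \frac{k\ell}{2} \left( \kappa(\eps) + O\left( \frac1d + \frac{1}{\sqrt\ell} \right) \right) \; .
$$
Moreover, for every $\delta \in (0,1]$ there is an algorithm such that every
infinite sequence of losses has
$\liminf_n 2\Regret(n)/(k\sqrt n) \le \kappa(\eps) + 2\delta$.
\end{theorem}
\begin{proof}
For the lower bound, average \eqref{eq:lower} with $w = \lceil k/\sqrt\ell \rceil$.
For the upper bound, apply Lemma~\ref{lem:scale-free} with $\delta = 1/\ell$. The
last claim follows from the same lemma with $\delta$ fixed and $N \to \infty$.
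\end{proof}

\begin{theorem}[Known Horizon]
\label{thm:known}
For all $n$ and all $1 \le k \le d/2$, we have $c(\eps) < \kappa(\eps)$ and
\begin{gather*}
\kappa(\eps) - O\left( \frac1d + \frac{1}{n^{1/4}} \right)
\le \frac{2\Regret^\mat_{k,d}(n)}{k\sqrt n} \le \bar\kappa(\eps) + O\left( \frac{1}{\sqrt n} \right) \; , \\
\frac{2\Regret^\diag_{k,d}(n)}{k\sqrt n} \le c(\eps) + O\left( \frac{1+\ln n}{\sqrt n} \right) \; .
\end{gather*}
\end{theorem}
\begin{proof}
The strict inequality is in Lemma~\ref{lem:test}. The lower bound is
\eqref{eq:lower} with $w = \lceil kn^{-1/4} \rceil$. The upper bounds are
Lemma~\ref{lem:known}.
\end{proof}

For $k=1$ the ratio of the two minimax constants tends to one, and the difference
appears in the third term.

\begin{theorem}[Matrix Experts]
\label{thm:experts}
Define $\theta^\mat_d$ and $\theta^\diag_d$ by writing $(\mu^\mat_{1,d})^2$ and
$(\mu^\diag_{1,d})^2$ in the form
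$$
2\ln d - \ln\ln d - \ln(4\pi) + 2\theta \; .
$$
As $d \to \infty$, we have $\theta^\diag_d \le 1 + o(1)$ and
$$
\gamma + \ln 2 - o(1) \le \theta^\mat_d \le 3 - \ln\tfrac92 + o(1) \; .
$$
Here $\gamma + \ln 2 = 1.2703\dots$ and $3 - \ln\frac92 = 1.4959\dots$
\end{theorem}
\begin{proof}
If $x \to \infty$ and $x/\phi(x) \sim e^\theta d$, then $x^2$ has the displayed form
up to $o(1)$. The lower bound now follows from \eqref{eq:lower} and
Theorem~\ref{thm:slope}.

For the upper bounds we use Theorem~\ref{thm:known}. The quantile
$z = \Phi^{-1}(1-1/d)$ satisfies $z/\phi(z) \sim d$ and
$c(1/d) = z + (1+o(1))/z$, which gives $\theta^\diag_d \le 1+o(1)$. Next, define
$x>0$ by $x/\phi(x) = \frac29 e^3 d$, and take $\lambda = x - 3/x$. Then
$d\Exp(\xi-\lambda)_+^3 \sim 6d\phi(\lambda)/\lambda^4 \sim 27/x^3$. Hence
$\bar\kappa(1/d) \le x + o(1/x)$.
\end{proof}

It remains to separate the games for every $k$ and $d$. The idea is that, near the
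end of the game, a random walk can hardly close a large gap between two experts,
while repulsion still acts across it.

\begin{theorem}[Separation in Every Dimension]
\label{thm:strict}
For all $1 \le k < d$, $\mu^\mat_{k,d} > \mu^\diag_{k,d}$.
\end{theorem}
\begin{proof}
We identify vectors with diagonal matrices. Let $V(x,m)$ be the minimax value of
$\sigma_k(x + \sum_{t \le m} G_t) - \sum_{t \le m}\ip{W_t}{G_t}$, and let $v(x,m)$ be
the value for diagonal losses. Then $V \ge v$. The function $v$ is nondecreasing in
$m$, and it is nondecreasing and $1$-Lipschitz in each coordinate of $x$. Adding
$sI$ to $x$ adds $ks$ to both values.

By the minimax theorem,
$$
v(x,m) = \max_G \left\{ \Exp v(x+G,m-1) - \sigma_k(\Exp G) \right\} \; ,
$$
where $G$ ranges over finitely supported random vectors in $[-1,1]^d$. We may
assume that $\Exp G$ is a multiple of $I$. Indeed, let $s$ be the $k$-th largest
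coordinate of $\Exp G$. Replace each coordinate of $G$ by a convex combination with
$1$ or $-1$ so that its mean becomes $s$. Raising coordinates leaves
$\sigma_k(\Exp G)$ unchanged and does not lower $\Exp v$. Lowering coordinates
reduces $\sigma_k(\Exp G)$ at least as much as $\Exp v$.

Against such an adversary all choices of $W_t \in \W$ have the same expected gain.
Let $y_t$ be the sum of its first $t$ moves minus their conditional means. This is
a martingale whose increments have coordinates of size at most $2$ and variance at
most $1$. For all $t \le m$ and all $m'$,
\begin{equation}
\label{eq:continue}
\begin{gathered}
v(x,m) = \Exp v(x+y_t,m-t) \; , \\
v(x,t+m') \ge \Exp v(x+y_t,m') \; , \qquad V(x,t+m') \ge \Exp V(x+y_t,m') \; .
\end{gathered}
\end{equation}

Sort $x$ in decreasing order and let $\Gamma = x_k - x_{k+1}$. We claim that, for a
constant $C_d$ depending only on $d$,
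\begin{gather}
\sqrt{m/2} - \Gamma \le v(x,m) - \sigma_k(x) \le C_d \min\left\{ \sqrt m, \ m^2/\Gamma^3 \right\} \; , \label{eq:endgame-diag} \\
V(x,m) - \sigma_k(x) \ge \sqrt{\Gamma^2/4+m} - \Gamma/2 \ge \frac{m}{\Gamma+\sqrt m} \; . \label{eq:endgame-mat}
\end{gather}
For the lower bound in \eqref{eq:endgame-diag}, let coordinates $k$ and $k+1$
perform opposite random walks and use Khintchine's inequality. For the upper
bound, note that
$$
\sigma_k(x+y) \le \sigma_k(x) + \sum_{i \le k} y(i) + \sum_{i \le k < j} (y(j) - y(i) - \Gamma)_+
$$
and that $(s-\Gamma)_+ \le \min\{|s|, s^4/\Gamma^3\}$. Then put $y=y_m$ and use the
moment bounds that follow from Azuma's inequality. For \eqref{eq:endgame-mat}, play
the exchange move \eqref{eq:step} within the plane of coordinates $k$ and $k+1$,
with $\ip{W_t}{G_t} \le 0$. Every round adds $1$ to the square of half the gap
between the two eigenvalues in this plane.

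Consequently there are integers $K,K' \ge 1$, depending only on $d$, such that
\begin{align*}
V(x,m) - v(x,m) & \ge \frac{m}{4\Gamma} && \text{if $\Gamma \ge K\sqrt m$} \; , \\
v(x,K'm) - v(x,m) & \ge \sqrt m && \text{if $\Gamma < K\sqrt m$} \; .
\end{align*}

Write $\mu = \mu^\diag_{k,d}$, and let $n \to \infty$ along a sequence on which
$v(0,n)/\sqrt n \to k\mu$. Fix a small $\tau>0$ and put $m = \lceil \tau n \rceil$.
Let $x = y_{n-m}$ be the state reached by the optimal adversary for $v(0,n)$. By
\eqref{eq:continue} and the definition of $\mu$,
$$
\sqrt m \, \Pr\left[ \Gamma < K\sqrt m \right] \le v(0,n+K'm) - v(0,n) \le (k\mu K'\tau + o(1))\sqrt n \; .
$$
If $\tau$ is small enough, the probability is at most $1/2$ for large $n$. Also
$\Exp\Gamma \le 2d\sqrt n$. By \eqref{eq:continue} and the Cauchy--Schwarz inequality,
$$
V(0,n) - v(0,n) \ge \frac m4 \Exp\left[ \frac{\mathbf{1}\{\Gamma \ge K\sqrt m\}}{\Gamma} \right]
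\ge \frac{m}{16\Exp\Gamma} \ge \frac{\tau\sqrt n}{32d} \; . \qedhere
$$
\end{proof}

\appendix

\section{Upper Bounds}
\label{sec:upper}

Call $u$ a \emph{potential} if $u''$ is positive and Lipschitz,
$u'(-\infty) \le 0$ and $u'(+\infty) \ge 1$. For non-diagonal losses we also require
$u''$ to be convex. Define
$$
U(X) = \inf_Y \left\{ \tr u(Y) + \sigma_k(X-Y) \right\} \; .
$$
Then $U(X+sI) = U(X)+ks$. If $u(y) \ge y_+ - B$ for all $y$, subadditivity of
$\sigma_k$ gives $U(X) \ge \sigma_k(X) - Bd$.

The \emph{prediction of $u$ at $X$} is the matrix $W \in \W$ obtained by clipping
the eigenvalues of $u'(X-\theta I)$ to $[0,1]$, where $\theta$ is chosen so that
$\tr W = k$. Such a $\theta$ exists by continuity.

\begin{lemma}[Prediction of a Potential]
\label{lem:prediction}
Let $W$ be the prediction of $u$ at $X$, and let $Y = (u')^{-1}(W)$. Then
$\sigma_k(X-Y) = \ip{W}{X-Y}$, the infimum defining $U(X)$ is attained at $Y$, and
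$U(X') \ge U(X) + \ip{W}{X'-X}$ for all $X'$.
\end{lemma}
\begin{proof}
The eigenvalues of $W$ lie in the range of $u'$, so $Y$ is defined. The matrices
$X,Y,W$ have a common eigenbasis. An eigenvalue of $X-Y-\theta I$ can be positive
only where $W$ has eigenvalue $1$, and negative only where $W$ has eigenvalue $0$.
Hence $W$ maximizes $\ip{\cdot}{X-Y}$ over $\W$. For any $X',Y'$, convexity of
$\tr u$ gives
\begin{align*}
\tr u(Y') + \sigma_k(X'-Y')
& \ge \tr u(Y) + \ip{W}{Y'-Y} + \ip{W}{X'-Y'} \\
& = \tr u(Y) + \sigma_k(X-Y) + \ip{W}{X'-X} \; .
\end{align*}
This proves the other two claims.
\end{proof}

\begin{lemma}[Algorithm for the Scale-Free Horizon]
\label{lem:scale-free}
For every $\delta \in (0,1]$ there is an algorithm such that, for all $N$ and all
losses,
$$
2\Exp\Regret(T) \le k\left( \kappa(\eps) + 2\delta \right)\ell + O\left( d + d\ln(1/\delta) \right) \; .
$$
\end{lemma}
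\begin{proof}
Let $u(y) = \int_0^y p$, with $p$ from Lemma~\ref{lem:test}. This is a potential,
and $u''$ has Lipschitz constant $\Lambda = O(1)$. For $y \ge 0$ it grows
cubically. For $x<0$ we have $q(x) \le R(x) \le \min\{2,1/|x|\}$, and so
$\int_{-\infty}^0 p_+ \le 2 + \ln(1/\delta)$. Therefore $u(y) \ge y_+ - B$ with
$B = O(1+\ln(1/\delta))$.

Let $Q_t = \sum_{s \le t} (G_s - \frac1k\ip{W_s}{G_s}I)$, so that
$\sigma_k(Q_t) = 2\Regret(t)$ by \eqref{eq:regret}. In round $t$ the algorithm plays
the prediction $W_t$ of $u$ at $Z_t = Q_{t-1}/\sqrt t$. Let $Y_t$ be as in
Lemma~\ref{lem:prediction}, and let $P_t = U(Q_t/\sqrt t)$.

Use $Y_t + G_t/\sqrt t$ in the infimum defining $U(Z_t + G_t/\sqrt t)$. By
\eqref{eq:taylor},
$$
P_t = U\left( Z_t + \frac{G_t}{\sqrt t} \right) - \frac{\ip{W_t}{G_t}}{\sqrt t}
\le U(Z_t) + \frac{\tr p'(Y_t)}{2t} + \frac{\Lambda d}{6t^{3/2}} \; .
$$
For $t \ge 2$ put $\alpha_t = \sqrt{t/(t-1)} - 1 \ge \frac{1}{2t}$. By
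Lemma~\ref{lem:prediction},
$$
P_{t-1} = U((1+\alpha_t)Z_t) \ge U(Z_t) + \alpha_t\ip{W_t}{Z_t}
= U(Z_t) + \alpha_t\left( \tr Y_tp(Y_t) + \sigma_k(Z_t-Y_t) \right) \; .
$$
Subtracting, and using $p'>0$, \eqref{eq:test} and subadditivity of $\sigma_k$, we
obtain
\begin{equation}
\label{eq:drift}
P_t - P_{t-1} + \alpha_t\sigma_k(Z_t) \le \alpha_t k\left( \kappa(\eps)+2\delta \right) + \frac{\Lambda d}{6t^{3/2}} \; .
\end{equation}
Since $\Pr[T=t-1] = \alpha_t/\sqrt t$ for $2 \le t \le N$ and
$\Pr[T=N] = 1/\sqrt N$,
$$
2\Exp\Regret(T) = \sum_{t=2}^N \alpha_t\sigma_k(Z_t) + \sigma_k\left( \frac{Q_N}{\sqrt N} \right)
\le \sum_{t=2}^N \alpha_t\sigma_k(Z_t) + P_N + Bd \; .
$$
Now sum \eqref{eq:drift}, and use $P_1 \le \sigma_k(Q_1) \le 2k$ and
$\sum_{t=2}^N \alpha_t = \ell + O(1)$.
\end{proof}

\begin{lemma}[Algorithms for a Known Horizon]
\label{lem:known}
For all $n$,
$$
2\Regret^\mat_{k,d}(n) \le k\bar\kappa(\eps)\sqrt n + O(d) \; , \qquad
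2\Regret^\diag_{k,d}(n) \le kc(\eps)\sqrt{n+1} + \tfrac d2(1+\ln n) \; .
$$
\end{lemma}
\begin{proof}
Let $u_0(x) \ge x_+$ have a Lipschitz second derivative, and suppose that
$u_\tau(x) = \Exp u_0(x+\sqrt\tau\,\xi)$ is a potential for $\tau \ge 1$. Let $U_\tau$
be the function $U$ built from $u_\tau$. The Lipschitz constant $\Lambda_\tau$ of
$u_\tau''$ is nonincreasing in $\tau$, and
$|u_s''-u_\tau''| \le \Lambda_{\tau-1}$ for $s \in [\tau-1,\tau]$. By the heat
equation,
\begin{equation}
\label{eq:heat}
u_{\tau-1} = u_\tau - \frac12\int_{\tau-1}^\tau u_s''\,ds \le u_\tau - \frac12u_\tau'' + \frac12\Lambda_{\tau-1} \; .
\end{equation}
With $\tau$ rounds left, let $X$ be the sum of the past $G_t$. The algorithm plays
the prediction $W$ of $u_\tau$ at $X$. Let $Y$ be as in
Lemma~\ref{lem:prediction}, and let $G$ be the next move. Weyl's inequality gives
$\tr u_\tau''(Y+G) \ge \tr u_\tau''(Y) - \Lambda_\tau d$. Together with
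\eqref{eq:heat} and \eqref{eq:taylor}, this shows that
$$
U_{\tau-1}(X+G) \le \tr u_{\tau-1}(Y+G) + \sigma_k(X-Y) \le U_\tau(X) + \ip WG + 2\Lambda_{\tau-1}d \; .
$$
Sum over the rounds, use $U_0 \ge \sigma_k$, and bound $U_n(0)$ by taking
$Y=-\theta I$. For every real $\theta$ we get
\begin{equation}
\label{eq:known}
2\Regret(n) \le k\theta + d\,u_n(-\theta) + 2d\sum_{\tau=0}^{n-1}\Lambda_\tau \; .
\end{equation}

For matrix losses, let $\lambda$ attain the minimum defining $\bar\kappa(\eps)$. Put
$\eta = (\Exp(\xi-\lambda)_+^3/\eps)^{1/3}$ and $\rho = \eta\sqrt n$. Take
$$
u_0(x) = \frac{(x+2\rho/3)_+^3}{3\rho^2} \; , \qquad \theta = \lambda\sqrt n + \frac{2\rho}{3} \; .
$$
The function $u_0$ is convex, nonnegative and tangent to the identity at $\rho/3$,
so $u_0(x) \ge x_+$. Each $u_\tau''$ is convex, and $\Lambda_\tau \le 2/\rho^2$. The
right side of \eqref{eq:known} is therefore at most
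$k(\lambda+\eta)\sqrt n + 4d/\eta^2$. Finally, $1/\eta = O(1)$ because
$\lambda \le \bar\kappa(\eps) = O(1)$.

For diagonal losses, take $u_0(x) = \Exp(x+\xi)_+$ and
$\theta = \Phi^{-1}(1-\eps)\sqrt{n+1}$. Then
$k\theta + d\,u_n(-\theta) = kc(\eps)\sqrt{n+1}$ and
$\Lambda_\tau \le \frac{1}{4(\tau+1)}$, so \eqref{eq:known} gives the second bound.
\end{proof}

\end{document}
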